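# A Short Proof of the Convergence Rate for Wasserstein Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein regression relates a random probability distribution on the real line to another one through a linear operator between tangent spaces. The main theorem of Chen, Lin and Müller (2020) gives a rate of convergence for a principal component estimator of this operator. We derive this rate from a three-term operator identity, an elementary inequality for spectral projections, and the variance of a sample mean. No expansion of estimated eigenfunctions is needed. The argument admits a wider range of truncation levels for the response, which improves the rate when that truncation dominates the error. It also covers distributions observed only through samples, under weaker sampling conditions. For unbounded domains, we show that uniformity of the rate requires a bound on the total variances that the original statement leaves implicit.

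## 1 Introduction

Linear regression with an infinite-dimensional predictor is an ill-posed problem, and it is commonly regularized by retaining finitely many principal components. Optimal rates for estimating the slope in this way were obtained by Hall and Horowitz (2007) for scalar responses and by Imaizumi and Kato (2018) for functional responses. Chen, Lin and Müller (2020), henceforth CLM, developed such a theory for predictors and responses that are univariate distributions. Their Theorem 1 concerns fully observed distributions, and their Theorem 2 gives the same rate for estimated ones.

The proof of CLM follows the perturbation method of Hall and Horowitz. The error in each estimated cross-covariance coefficient is split into seven terms, two of which are split again into four. This leads to sums of reciprocal eigenvalue differences, three auxiliary events, and several cases for the decay exponents. The calculation is then repeated for estimated distributions.

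We know of no other proof of this theorem, and related results have different hypotheses. Imaizumi and Kato (2018) allow a rougher slope, but require a bounded conditional noise variance and matching upper and lower bounds on the eigenvalues. They also leave aside estimators that use the eigenfunctions of the response. Wahl (2018) and Hucker and Wahl (2022) analyze principal component regression through projections, for scalar responses with constant conditional variance. Yan and Yao (2026) treat scalar responses and discretely observed predictors, building on a spectral theory for sub-Gaussian processes. In the setting of CLM, the noise may be heteroscedastic, only fourth moments are available, the eigenvalues have no matching upper bound, and the response is truncated in its own estimated eigenbasis.

Our goal is a short proof in this full generality. The main point is to compare an empirical spectral projection only with population projections of at most half, or at least twice, its rank. The relevant eigenvalues are then well separated, and an operator norm bound suffices. Used in one direction, this bound controls both truncation biases. Used in the other, it controls the noise.

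The ingredients have precedents. Pegoraro and Beraha (2021) observed that quantile coordinates remove the need for parallel transport. The separation of bias and noise is standard (Hörmann and Kidziński 2015; Wahl 2018). Our projection inequality is a case of the theorem of Davis and Kahan (1970), written with population eigenvalues as in Yu, Wang and Samworth (2015). Unequal cut-offs have been used to avoid small gaps by Allen-Zhu and Li (2016) and, closest to our argument, by Wahl (2018). Replacing an empirical inverse by a population inverse is a familiar step in spectral regularization (Blanchard and Mücke 2018). Our contribution is to combine these devices so that they give the whole theorem. Beyond basic Hilbert space theory and probability, the only result we quote is Weyl's inequality.

Section 2 recalls the model, and Section 3 contains the estimators and the theorems. The proofs are in Section S.1 of the Supplement, and the example concerning uniformity is in Section S.2.

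## 2 Methodology

### 2.1 Tangent Spaces of the Wasserstein Space

Let $D\subseteq\mathbb R$ be a closed interval, possibly unbounded, and let $\mathcal W$ be the set of probability measures on $D$ with finite second moment. For $\mu\in\mathcal W$, write $F_\mu$ for its distribution function and $F_\mu^{-1}\in H:=L^2(0,1)$ for its quantile function. The Wasserstein distance is $d_W(\mu,\nu)=\|F_\mu^{-1}-F_\nu^{-1}\|$.

For atomless $\mu$, the logarithmic map is
$$\mathrm{Log}_\mu\nu=F_\nu^{-1}\circ F_\mu-\mathrm{id},$$
and the tangent space $T_\mu$ is the closure of $\{t\,\mathrm{Log}_\mu\nu:t>0,\ \nu\in\mathcal W\}$ in $L^2(\mu)$. In fact $T_\mu=L^2(\mu)$. Indeed, smooth functions $g$ with compact support in the interior of $D$ are dense in $L^2(\mu)$. For small $s>0$, the map $\mathrm{id}+sg$ is an increasing bijection of $D$, so $sg$ is the logarithm of the image of $\mu$ under this map.

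We write $\|\cdot\|$ for Hilbert space norms and operator norms, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $(u\otimes w)h=\langle w,h\rangle u$.

### 2.2 Regression Model and Covariance Structure

Let $(\nu_1,\nu_2)$ be a random element of $\mathcal W\times\mathcal W$ with $\mathbb E\|F_{\nu_l}^{-1}\|^2<\infty$ for $l=1,2$. The Fréchet mean $\nu_{l\oplus}$ has quantile function $\mathbb EF_{\nu_l}^{-1}$. We assume

**(C1)** Almost surely, $\nu_1$ and $\nu_2$ have no atoms.

A measure is atomless exactly when its quantile function is strictly increasing. Population and empirical Fréchet means of atomless measures are therefore atomless.

The tangent vectors $X=\mathrm{Log}_{\nu_{1\oplus}}\nu_1$ and $Y=\mathrm{Log}_{\nu_{2\oplus}}\nu_2$ are centered. Their covariance operators are
$$A=\mathbb E(X\otimes X)=\sum_{j\ge1}\lambda_j\,\phi_j\otimes\phi_j,\qquad B=\mathbb E(Y\otimes Y)=\sum_{k\ge1}\varsigma_k\,\psi_k\otimes\psi_k,$$
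with nonincreasing eigenvalues and orthonormal eigenfunctions. The model of CLM is
$$\mathbb E(Y\mid X)=\Gamma X,\qquad \Gamma=\sum_{j,k\ge1}b_{jk}\,\psi_k\otimes\phi_j. \tag{1}$$

## 3 Estimation

### 3.1 Regression Operator Estimation

Let $(\nu_{1i},\nu_{2i})$, $i=1,\dots,n$, be independent copies of $(\nu_1,\nu_2)$. The empirical Fréchet mean $\tilde\nu_{l\oplus}$ has quantile function $n^{-1}\sum_iF^{-1}_{\nu_{li}}$. With $\tilde X_i=\mathrm{Log}_{\tilde\nu_{1\oplus}}\nu_{1i}$ and $\tilde Y_i=\mathrm{Log}_{\tilde\nu_{2\oplus}}\nu_{2i}$, put
$$\tilde A=\frac1n\sum_i\tilde X_i\otimes\tilde X_i,\qquad \tilde B=\frac1n\sum_i\tilde Y_i\otimes\tilde Y_i,\qquad \tilde S=\frac1n\sum_i\tilde Y_i\otimes\tilde X_i .$$
Denote the ordered eigenpairs of $\tilde A$ and $\tilde B$ by $(\tilde\lambda_j,\tilde\phi_j)$ and $(\tilde\varsigma_k,\tilde\psi_k)$. For truncation levels $J,K\ge1$, the estimator is
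$$\tilde\Gamma=\sum_{k\le K}\sum_{j\le J}\tilde\lambda_j^{-1}\langle\tilde S\tilde\phi_j,\tilde\psi_k\rangle\,\tilde\psi_k\otimes\tilde\phi_j. \tag{2}$$
If only estimates $\hat\nu_{li}\in\mathcal W$ of the $\nu_{li}$ are available, the same construction applied to them gives an estimator $\hat\Gamma$.

### 3.2 Parallel Transport

Since $\tilde\Gamma$ and $\Gamma$ act on different tangent spaces, they are compared through the parallel transports $\Pi_{\mu,\mu'}:T_\mu\to T_{\mu'}$, $g\mapsto g\circ F_\mu^{-1}\circ F_{\mu'}$. The loss is
$$L(\tilde\Gamma)=\big\|\Pi_{\tilde\nu_{2\oplus},\nu_{2\oplus}}\,\tilde\Gamma\,\Pi_{\nu_{1\oplus},\tilde\nu_{1\oplus}}-\Gamma\big\|_{\rm HS}^2,$$
and $L(\hat\Gamma)$ is defined in the same way. We set the loss to $\infty$ if the $J$th empirical eigenvalue of the predictor vanishes.

### 3.3 Asymptotic Theory

Fix constants $C>1$, $\theta\ge1$, $\vartheta>0$, $\rho>\theta+1$ and $\varrho>1$. We require, for all $j,k\ge1$,

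**(C2)** $\mathbb E\langle X,\phi_j\rangle^4\le C\lambda_j^2$ and $\mathbb E\langle Y,\psi_k\rangle^4\le C\varsigma_k^2$;

**(C3)** $\lambda_j-\lambda_{j+1}\ge C^{-1}j^{-\theta-1}$ and $\varsigma_k-\varsigma_{k+1}\ge C^{-1}k^{-\vartheta-1}$;

**(C4)** $|b_{jk}|\le Cj^{-\rho}k^{-\varrho}$.

Conditions (C1)–(C4) correspond to (A4)–(A8) of CLM. Their monotonicity condition (A1) is not needed here. Let $\mathscr F$ be the class of laws of $(\nu_1,\nu_2)$ satisfying (1) and (C1)–(C4), and let $\mathscr F_V$ be the subclass on which $\mathbb E\|X\|^2+\mathbb E\|Y\|^2\le V$.

**Theorem 1.** *Suppose that $J\asymp n^{1/(\theta+2\rho)}$ and $K^{2\vartheta+2}=O(n)$, and put*
$$\alpha_n=\max\big\{n^{-(2\rho-1)/(\theta+2\rho)},\ K^{-(2\varrho-1)}\big\}.$$
*Then, for every $V<\infty$,*
$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{\mathcal F\in\mathscr F_V}\mathbb P_{\mathcal F}\big(L(\tilde\Gamma)>M\alpha_n\big)=0. \tag{3}$$

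Theorem 1 of CLM is the case $K\asymp\varkappa(n)$, where $\varkappa(n)$ is a particular sequence defined there by three cases. In each case $\varkappa(n)=O(n^{1/(2\vartheta+3)})$, so their choice is admissible, and $\alpha_n$ then has the order of their rate. The larger choice $K\asymp n^{1/(2\vartheta+2)}$ is also admissible. It gives a strictly faster rate whenever the term $\varkappa(n)^{-(2\varrho-1)}$ strictly dominates their bound.

CLM do not display $V$ in their statement, but nothing is lost by including it. If $D$ has finite length $|D|$, then $\mathscr F=\mathscr F_{2|D|^2}$, and (3) gives their statement as written. If $D$ is unbounded, every law in $\mathscr F$ still lies in some $\mathscr F_V$. A common bound $V$ is then used tacitly in their proof, where finite moments are converted into uniform $O_p$ bounds. Section S.2 shows that the uniform assertion is false without it.

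For distributions that are not fully observed, we assume

**(C5)** The $\hat\nu_{li}$ are almost surely atomless, and $\mathbb E\,d_W^2(\hat\nu_{li},\nu_{li})\le\tau_n$ for all $l$, $i$ and all laws in $\mathscr F_V$, where $\tau_n=O(n^{-1}J^{1-\theta})$.

**Theorem 2.** *If $J$ and $K$ are as in Theorem 1 and (C5) holds, then (3) also holds for $\hat\Gamma$.*

This contains Theorem 2 of CLM, whose conditions (A2), (A3), (A10) and (A11) yield (C5) with the smaller bound $\tau_n=O(n^{-1}\min\{J^{-\theta},K^{-1}\})$. Their fourth moment condition on $d_W(\hat\nu_{li},\nu_{li})$ is not used.

# Supplement

## S.1 Proofs and Ancillary Results

The constants in $\lesssim$ depend only on $C,V,\theta,\vartheta,\rho,\varrho$ and on the constants in the conditions on $J$, $K$ and $\tau_n$. Throughout this section, $O_p$ statements are uniform over $\mathscr F_V$, in the sense of (3).

### S.1.1 Parallel Transport in Quantile Coordinates

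Let $\mu$ be atomless. Then $F_\mu\circ F_\mu^{-1}=\mathrm{id}$ on $(0,1)$, and $F_\mu^{-1}$ carries Lebesgue measure to $\mu$. Hence $\iota_\mu g=g\circ F_\mu^{-1}$ defines a unitary map $T_\mu\to H$ with inverse $h\mapsto h\circ F_\mu$, and
$$\iota_\mu\mathrm{Log}_\mu\nu=F_\nu^{-1}-F_\mu^{-1},\qquad \Pi_{\mu,\mu'}=\iota_{\mu'}^{-1}\iota_\mu .$$
We identify every tangent space with $H$ through these maps. All parallel transports become the identity, so
$$L(\tilde\Gamma)=\|\tilde\Gamma-\Gamma\|^2_{\rm HS},\qquad L(\hat\Gamma)=\|\hat\Gamma-\Gamma\|_{\rm HS}^2 .$$
Moreover, $X_i=F^{-1}_{\nu_{1i}}-\mathbb EF^{-1}_{\nu_1}$ and $Y_i=F^{-1}_{\nu_{2i}}-\mathbb EF^{-1}_{\nu_2}$ form independent copies of $(X,Y)$, with $\tilde X_i=X_i-\bar X$ and $\tilde Y_i=Y_i-\bar Y$. Writing $\mathrm{cov}_n(u,w)=n^{-1}\sum_i(u_i-\bar u)\otimes(w_i-\bar w)$, we have
$$\tilde A=\mathrm{cov}_n(X,X),\qquad\tilde B=\mathrm{cov}_n(Y,Y),\qquad\tilde S=\mathrm{cov}_n(Y,X).$$

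### S.1.2 Two Deterministic Inequalities

Let $A'$ and $B'$ be compact, self-adjoint, nonnegative operators on $H$, with ordered eigenpairs $(\lambda'_j,\phi'_j)$ and $(\varsigma'_k,\psi'_k)$, and let $S'$ be Hilbert–Schmidt. Set
$$\delta_1=\|A'-A\|,\qquad\delta_2=\|B'-B\|,\qquad N=S'-\Gamma A',$$
$$P_r=\sum_{j\le r}\phi_j\otimes\phi_j,\qquad Q_r=\sum_{k\le r}\psi_k\otimes\psi_k,\qquad R_r=\sum_{j\le r}\lambda_j^{-1}\phi_j\otimes\phi_j .$$
Define $P'_r$, $Q'_r$ and, when $\lambda_r'>0$, $R'_r$ likewise from $A'$ and $B'$. Formula (2), applied to $(A',B',S')$, gives the operator $\Gamma'=Q'_KS'R'_J$.

Weyl's inequality states that $|\lambda'_j-\lambda_j|\le\|A'-A\|$ for all $j$ (Bosq 2000, Lemma 4.2). Summing (C3) over $r\le j<2r$ gives
$$\lambda_r\ge\lambda_r-\lambda_{2r}\ge C^{-1}r(2r)^{-\theta-1}\gtrsim r^{-\theta}. \tag{S.1}$$
Condition (C3) enters the proofs of Theorems 1 and 2 only through (S.1) and its analogue for $B$.

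**Lemma S1.** *For $s\ge2r$,*
$$\|(I-P'_s)P_r\|\lesssim r^\theta\delta_1,\qquad\|(I-P_s)P'_r\|\lesssim r^\theta\delta_1,\qquad\|(I-Q'_s)Q_r\|\lesssim r^\vartheta\delta_2 .$$

*Proof.* Put $Z=(I-P'_s)P_r$ and $Z'=(I-P_s)P'_r$. Since $P_r$ commutes with $A$ and $P_s'$ with $A'$,
$$ZA-A'Z=(I-P'_s)(A-A')P_r .$$
Here $\|ZA\|\ge\lambda_r\|Z\|$, because $Z=ZAR_r$, and $\|A'Z\|\le\lambda'_{s+1}\|Z\|$. Thus $(\lambda_r-\lambda'_{s+1})\|Z\|\le\delta_1$. Exchanging $A$ and $A'$ gives $(\lambda'_r-\lambda_{s+1})\|Z'\|\le\delta_1$, which holds trivially if $\lambda'_r=0$. As $\|Z\|,\|Z'\|\le1$, Weyl's inequality yields
$$(\lambda_r-\lambda_{s+1})\max\{\|Z\|,\|Z'\|\}\le2\delta_1\qquad\text{for all }s\ge r. \tag{S.2}$$
For $s\ge2r$, the first two claims now follow from (S.1). The third is the first one applied to $B$ and $B'$. ∎

**Lemma S2.** *If $\delta_1\le\lambda_J/2$, then $\lambda_J'>0$ and*
$$\|\Gamma'-\Gamma\|_{\rm HS}\lesssim K^{1/2-\varrho}+\delta_2\sum_{k\le K}k^{\vartheta-\varrho}+J^{1/2-\rho}+\delta_1+\|NR_{2J}\|_{\rm HS}+J^{2\theta}\delta_1\|N\|_{\rm HS}.$$

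*Proof.* Weyl's inequality gives $\lambda'_J\ge\lambda_J/2$, so $\|R'_J\|\le2/\lambda_J\lesssim J^\theta$. From $S'=\Gamma A'+N$ and $A'R'_J=P'_J$ we obtain
$$\Gamma'-\Gamma=-(I-Q'_K)\Gamma-Q'_K\Gamma(I-P'_J)+Q'_KNR'_J. \tag{S.3}$$

For the first two terms, write
$$\Gamma=\sum_k\psi_k\otimes\Gamma^*\psi_k=\sum_j\Gamma\phi_j\otimes\phi_j,$$
where $\|\Gamma^*\psi_k\|\lesssim k^{-\varrho}$ and $\|\Gamma\phi_j\|\lesssim j^{-\rho}$ by (C4). Split each series at half the truncation level. On the initial part, apply Lemma S1 term by term. On the tail, drop the projection and use orthogonality of the summands. This gives
$$\|(I-Q'_K)\Gamma\|_{\rm HS}\lesssim\sum_{k\le K/2}k^{-\varrho}\|(I-Q_K')\psi_k\|+\Big(\sum_{k>K/2}k^{-2\varrho}\Big)^{1/2}\lesssim\delta_2\sum_{k\le K}k^{\vartheta-\varrho}+K^{1/2-\varrho},$$
$$\|\Gamma(I-P'_J)\|_{\rm HS}\lesssim\sum_{j\le J/2}j^{-\rho}\|(I-P_J')\phi_j\|+\Big(\sum_{j>J/2}j^{-2\rho}\Big)^{1/2}\lesssim\delta_1+J^{1/2-\rho},$$
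where the last step uses $\sum_jj^{\theta-\rho}<\infty$.

For the third term, insert $I=R_{2J}A+(I-P_{2J})$ and use $R'_J=P'_JR'_J$:
$$NR'_J=(NR_{2J})(AR'_J)+N\,(I-P_{2J})P'_J\,R'_J .$$
Since $AR'_J=P'_J+(A-A')R'_J$, we have $\|AR'_J\|\le1+2\delta_1/\lambda_J\le2$. Lemma S1 gives $\|(I-P_{2J})P'_J\|\lesssim J^\theta\delta_1$. Therefore
$$\|NR'_J\|_{\rm HS}\lesssim\|NR_{2J}\|_{\rm HS}+J^{2\theta}\delta_1\|N\|_{\rm HS}.$$
Adding the three bounds in (S.3) proves the lemma. ∎

### S.1.3 Proofs for Section 3.3

*Proof of Theorem 1.* Write $|U|_4=(\mathbb E\|U\|^4)^{1/4}$. For $n$ independent copies of a centered pair $(U,W)$ in $H\times H$,
$$\mathbb E\|\mathrm{cov}_n(U,W)-\mathbb E(U\otimes W)\|_{\rm HS}\le2n^{-1/2}|U|_4|W|_4. \tag{S.4}$$
Indeed, $\mathrm{cov}_n(U,W)=n^{-1}\sum_iU_i\otimes W_i-\bar U\otimes\bar W$. The first term is a sample mean, with variance at most $n^{-1}|U|_4^2|W|_4^2$ in Hilbert–Schmidt norm. The second has expected norm at most $n^{-1}|U|_4|W|_4$, by the Cauchy–Schwarz inequality.

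Almost surely $\|X\|^2=\sum_j\langle X,\phi_j\rangle^2$, so Minkowski's inequality, (C2) and (S.1) give
$$|X|_4^2\le\sqrt C\sum_j\lambda_j\le\sqrt C\,V,\qquad|R_{2J}X|_4^2\le\sqrt C\sum_{j\le2J}\lambda_j^{-1}\lesssim J^{\theta+1}.$$
Similarly $|Y|_4\lesssim1$. As $\|\Gamma\|\lesssim1$ by (C4), the residual $\varepsilon=Y-\Gamma X$ has $|\varepsilon|_4\lesssim1$. By (1), it is centered and $\mathbb E(\varepsilon\otimes X)=0$.

Take $(A',B',S')=(\tilde A,\tilde B,\tilde S)$. Then $N=\mathrm{cov}_n(\varepsilon,X)$ and $NR_{2J}=\mathrm{cov}_n(\varepsilon,R_{2J}X)$. By (S.4) and Markov's inequality,
$$\delta_1+\delta_2+\|N\|_{\rm HS}=O_p(n^{-1/2}),\qquad\|NR_{2J}\|_{\rm HS}=O_p\big(n^{-1/2}J^{(\theta+1)/2}\big). \tag{S.5}$$

Since $n\asymp J^{\theta+2\rho}$, we have $\delta_1/\lambda_J=O_p(J^{\theta/2-\rho})$. Thus Lemma S2 applies with probability tending to one, uniformly over $\mathscr F_V$. Its last four terms are $O_p(J^{1/2-\rho})$, because
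$$n^{-1/2}\le n^{-1/2}J^{(\theta+1)/2}\asymp J^{1/2-\rho},\qquad n^{-1}J^{2\theta}\asymp J^{\theta-2\rho}\le J^{1/2-\rho}.$$
For its second term, the convergence of $\sum_kk^{-3/2}$ and the bound $K^{\vartheta+1}\lesssim n^{1/2}$ give
$$n^{-1/2}\sum_{k\le K}k^{\vartheta-\varrho}\lesssim n^{-1/2}\max\{1,K^{\vartheta-\varrho+3/2}\}\lesssim n^{-1/2}+K^{1/2-\varrho}.$$
Hence $\|\tilde\Gamma-\Gamma\|_{\rm HS}=O_p(J^{1/2-\rho}+K^{1/2-\varrho})$, and squaring gives (3). ∎

*Proof of Theorem 2.* Put $\check X_i=F^{-1}_{\hat\nu_{1i}}-\mathbb EF^{-1}_{\nu_1}$ and $\check Y_i=F^{-1}_{\hat\nu_{2i}}-\mathbb EF^{-1}_{\nu_2}$. By Section S.1.1, $\hat\Gamma=\Gamma'$ for
$$A'=\mathrm{cov}_n(\check X,\check X),\qquad B'=\mathrm{cov}_n(\check Y,\check Y),\qquad S'=\mathrm{cov}_n(\check Y,\check X).$$
The last paragraph of the preceding proof used the data only through (S.5), so it suffices to verify (S.5) for this triple.

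Let $\|u\|_n^2=n^{-1}\sum_i\|u_i\|^2$. The map $\mathrm{cov}_n$ is bilinear, and $\|\mathrm{cov}_n(u,w)\|_{\rm HS}\le\|u\|_n\|w\|_n$ by the Cauchy–Schwarz inequality. We have $\|X\|_n+\|Y\|_n=O_p(1)$, while (C5) gives $\|\check X-X\|_n+\|\check Y-Y\|_n=O_p(\tau_n^{1/2})$.

Consequently $A'$, $B'$, $S'$ and $N$ differ from their values in the preceding proof by $O_p(\tau_n^{1/2})$ in Hilbert–Schmidt norm. This is $O_p(n^{-1/2})$, as $\theta\ge1$. Since $\|R_{2J}\|\lesssim J^\theta$, the operator $NR_{2J}$ changes by $O_p(\tau_n^{1/2}J^\theta)=O_p(n^{-1/2}J^{(\theta+1)/2})$. This proves (S.5). ∎

## S.2 An Example Showing That the Variance Bound Is Needed

Suppose that $D$ is unbounded and $\mathscr F$ is nonempty. We show that (3) fails if $\mathscr F_V$ is replaced by $\mathscr F$.

Take any law in $\mathscr F$ and replace it by the product of its marginals. Conditions (C1)–(C3) are unaffected. Now $\Gamma=0$, so (1), (C4) and the monotonicity condition (A1) of CLM all hold.

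For this fixed law, (S.4) gives $\|\tilde S\|_{\rm HS}=O_p(n^{-1/2})$. By (S.2) with $r=s=1$ and its analogue for $B$, we have $\tilde\phi_1\to\phi_1$ and $\tilde\psi_1\to\psi_1$ in probability, for suitable choices of signs. The central limit theorem then yields
$$\sqrt n\,\langle\tilde S\tilde\phi_1,\tilde\psi_1\rangle=\sqrt n\,\langle\tilde S\phi_1,\psi_1\rangle+o_p(1)\ \xrightarrow{d}\ \mathcal N(0,\lambda_1\varsigma_1).$$
In view of (2), it follows that $\mathbb P(L(\tilde\Gamma)>0)\to1$.

Next, dilate $\nu_2$ by a factor $t\ge1$, about the endpoint of $D$ if there is one and about $0$ otherwise. In quantile coordinates this replaces $Y$ by $tY$. All the conditions above persist with the same constants, and $L(\tilde\Gamma)$ is multiplied by $t^2$. Letting $t\to\infty$ for fixed $n$ and $M$ gives
$$\sup_{\mathcal F\in\mathscr F}\mathbb P_{\mathcal F}\big(L(\tilde\Gamma)>M\alpha_n\big)\ge\mathbb P\big(L(\tilde\Gamma)>0\big),$$
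and the right side tends to one.

For a concrete starting law on $D=\mathbb R$, take $\nu_1$ and $\nu_2$ independent, each with a quantile function of the form
$$p\mapsto p+\frac{\sqrt2}{20}\sum_{j\ge1}j^{-3}\xi_j\sin(2\pi jp),$$
where the $\xi_j$ are independent symmetric signs. These functions are strictly increasing, and $\lambda_j=\varsigma_j=j^{-6}/400$. The law therefore belongs to $\mathscr F$ for $\theta=\vartheta=6$ and large $C$.
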